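# Convergence and Finite-Time Analysis of R-Learning for Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

R-learning, proposed by Schwartz in 1993, is the original model-free control algorithm for average-reward Markov decision processes (MDPs). It couples a table of action values with a gain estimate that is updated only at greedy actions. Whether it converges has remained open. We settle this question for $\epsilon$-greedy exploration and all polynomial Robbins–Monro step sizes. If greediness is tested after the table update, as in the textbook pseudocode, then no such schedule guarantees convergence, and the algorithm can fail with a single state. If greediness is tested before the update, then R-learning converges on every communicating MDP if and only if the gain is learned on a strictly slower timescale. In the convergent regime we prove finite-time bounds along one adaptively explored trajectory, without aperiodicity, span contraction, uniqueness of solutions, or projection. The main tool is a sign property: when the gain estimate is frozen at a wrong value, every Bellman residual eventually points toward the correct gain, however the visit frequencies vary.

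## 1 Introduction

We consider reinforcement learning in a finite MDP under the long-run average-reward criterion [14]. R-learning [15] adapts Q-learning to this criterion. It subtracts an estimate $\rho$ of the optimal gain from each reward, and it revises $\rho$ only when the action taken is greedy. The algorithm was studied empirically in [13] and appears in the textbook [18, Section 6.7].

However, R-learning came without a convergence theorem. The survey [12] reported apparent convergence problems, and twenty-five years later the algorithm was still listed as unproved [20]. Guarantees were obtained for other algorithms instead. First, RVI Q-learning [1, 21] replaces $\rho$ by a function of the table. Second, SSP Q-learning [1, 7] relies on a reference state that every policy reaches. Third, Differential Q-learning [20] drops the greedy test and uses proportional step sizes, so that $\rho$ is again a function of the table.

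These reductions are unavailable for R-learning, whose gain update is discontinuous in the table. Standard two-timescale theory [4, 9] does not apply either, because the table has no equilibrium when $\rho$ is held at any value other than the optimal gain. This leaves the following question.

> *For which step sizes, if any, does R-learning find the optimal gain and an optimal policy?*

Our contributions are as follows.

- We prove that R-learning converges on every communicating MDP when the greedy test precedes the table update and the gain moves slowly (Theorem 1). For table steps of order $t^{-p}$ and gain steps of order $t^{-q}$ with $p<q<1$, the mean-square error is $\mathcal O(t^{-p})$. Instance-dependent tuning gives $\mathcal O(1/t)$.

- We prove that the textbook order, in which the test follows the update, fails whenever the gain is on the slower timescale (Theorem 2). The counterexample is a bandit with zero initialization. The gain estimate stays far from the optimum, and most greedy choices are suboptimal forever.

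- We prove that both orders fail for every remaining polynomial schedule (Theorem 3). Together, the three theorems give an exact characterization (Corollary 1).

## 2 Preliminaries

**Average-Reward MDP.** The state space $\mathcal S$ and the action space $\mathcal A$ are finite. Given the past and $(S_t,A_t)=(s,a)$, the reward $R_t\in[-1,1]$ and the next state $S_{t+1}$ have a fixed joint law, with mean reward $r(s,a)$ and transition probabilities $P(s'|s,a)$. The MDP is *communicating*: every state can be reached from every other under some policy. The optimal gain $\rho^*$ is then independent of the initial state.

**Optimality Equation.** Define
$$(\mathcal TQ)(s,a)=r(s,a)+\sum_{s'}P(s'|s,a)\max_bQ(s',b),\qquad F(Q,\rho)=\mathcal TQ-Q-\rho\mathbf 1 .$$
We write $\|\cdot\|$ for the maximum norm, $\mathrm{sp}(x)=\max_i x_i-\min_i x_i$ for the span, and $\mathbf 1_i$ for a coordinate vector. The operator $\mathcal T$ is monotone, commutes with adding constants, and is nonexpansive. The set
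$$\mathcal Q^*=\{Q:F(Q,\rho^*)=0\}$$
is nonempty [14, 21], closed, and invariant under adding constants. It need not be a single line.

**Error Measure.** Let $d(Q)=\min_{Q^*\in\mathcal Q^*}\|Q-Q^*\|$. Then
$$\|F(Q,\rho)\|\le 2d(Q)+|\rho-\rho^*|. \tag{1}$$
For iterates $(Q_t,\rho_t)$, put $e_t=\rho_t-\rho^*$ and $z_t=d(Q_t)+|e_t|$. A run *converges* if $z_t\to0$.

A policy that is greedy for $Q$ has gain at least $\min_i(\mathcal TQ-Q)_i\ge\rho^*-2d(Q)$ from every state. There are finitely many deterministic policies, so along a convergent run all the greedy ones are eventually optimal.

## 3 R-Learning and Its Greedy Test

Write $V_t(s)=\max_aQ_t(s,a)$ and $i_t=(S_t,A_t)$.

> **Algorithm 1: R-learning.** Given $Q_0$ and $\rho_0$, for $t=0,1,\dots$:
>
> 1. Choose $A_t$ and observe $R_t,S_{t+1}$.
> 2. Set $\delta_t=R_t-\rho_t+V_t(S_{t+1})-Q_t(i_t)$ and $Q_{t+1}=Q_t+\alpha_t\delta_t\mathbf 1_{i_t}$.
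> 3. Update the gain by one of the following two rules.
>
> *Test-before:* set $g_t=\mathbb 1\{Q_t(i_t)=V_t(S_t)\}$ and
> $$\rho_{t+1}=\rho_t+\beta_tg_t\delta_t. \tag{2}$$
> *Test-after:* set $g_t=\mathbb 1\{Q_{t+1}(i_t)=V_{t+1}(S_t)\}$ and
> $$\rho_{t+1}=\rho_t+\beta_tg_t\big(R_t-\rho_t+V_{t+1}(S_{t+1})-V_{t+1}(S_t)\big). \tag{3}$$

Rule (3) is the pseudocode of [18] executed line by line. Rule (2) decides on the update when the action is chosen, as in [13].

The $\epsilon$-greedy policy picks a uniformly random action with probability $\epsilon$, and otherwise picks a maximizer of $Q_t(S_t,\cdot)$. Throughout, the step sizes are
$$\alpha_t=\frac{\bar\alpha}{(t+t_0)^p},\qquad \beta_t=\frac{\bar\beta}{(t+t_0)^q},\qquad p,q\in(1/2,1], \tag{4}$$
with $t_0\ge1$ and $\alpha_0,\beta_0\in(0,1]$. We write $\eta_t=\beta_t/\alpha_t$ and $\tau_t=\sum_{j<t}\alpha_j$.

**Table 1: Average-reward control algorithms and their guarantees.**

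| Algorithm | Gain estimate | Guarantee |
|---|---|---|
| RVI Q-learning [1, 21] | function of the table | convergence with visit-count step sizes |
| SSP Q-learning [1, 7] | driven by a reference state | convergence and finite-time bounds |
| Differential Q-learning [20, 21] | updated at every step | convergence with visit-count step sizes |
| R-learning **(this work)** | updated at greedy steps | exact convergence criterion for (4), and finite-time bounds |

**Remark 1.** As in the original algorithm, all entries of the table share one step-size sequence. Their effective speeds therefore depend on the behavior policy. The analyses in [1, 20, 21] equalize these speeds through visit counts, which is not possible here.

## 4 Finite-Time Analysis of R-Learning

### 4.1 A Two-Timescale Formulation without a Fast Equilibrium

Let $\mathcal H_t$ be the history up to and including $S_t$. The positive result uses only the following properties of the behavior policy and the test.

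**Assumption 1.** The gain follows (2), where $g_t\in\{0,1\}$ is chosen together with $A_t$, before $(R_t,S_{t+1})$ is drawn. For some $\epsilon_0>0$ and all $t$ and $a$,
$$\mathbb P(A_t=a\mid\mathcal H_t)\ge\epsilon_0,\qquad \mathbb P(g_t=1\mid\mathcal H_t)\ge\epsilon_0 .$$

Test-before R-learning with $\epsilon$-greedy exploration satisfies this with $\epsilon_0=\epsilon/|\mathcal A|$. The assumption also covers updating $\rho$ only on non-exploratory steps, and Differential Q-learning, for which $g_t\equiv1$.

Under Assumption 1 we have $\delta_t=F_{i_t}(Q_t,\rho_t)+w_t$, where $w_t$ has mean zero given $(\mathcal H_t,A_t,g_t)$. Freezing $\rho$ and dropping $w_t$ leads to
$$\dot x_i(u)=D_i(u)\,F_i(x(u),\rho), \tag{5}$$
where $D_i(u)$ records when pair $i$ is updated. We keep the realized $D$ instead of averaging it, which is what permits arbitrary adaptive exploration.

**Definition 1.** Let $P_{\min}$ be the smallest positive transition probability. Put $\pi_0=(\epsilon_0P_{\min})^{|\mathcal S|}$ and $\kappa=\pi_0/(2|\mathcal S|)$. A measurable map $D:[0,\infty)\to[0,1]^n$ is *regular* if $\int_j^{j+1}D_i(u)\,du\ge\kappa$ for every coordinate $i$ and every integer $j\ge0$.

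### 4.2 Main Results

**Theorem 1.** *Let the MDP be communicating and let Assumption 1 hold. There are $\eta^*,c^*>0$, depending only on the MDP and $\epsilon_0$, with the following property. Suppose that $q>p$, or that $q=p$ and $\bar\beta/\bar\alpha\le\eta^*$. Put*
$$\nu=p/2\ \text{ if } q<1,\qquad \nu=\min\{p/2,\ c^*\bar\beta\}\ \text{ if } q=1 .$$
*Then for every initialization and every $m\ge2$ there is $C_m<\infty$ such that*
$$\big(\mathbb E\,z_t^m\big)^{1/m}\le C_m(t+t_0)^{-\nu}\qquad\text{for all }t\ge0. \tag{6}$$
*In particular, the algorithm converges almost surely.*

For $p<q<1$, no knowledge of the MDP is needed and the mean-square error is $\mathcal O(t^{-p})$. For $p=q=1$, the choices $\bar\beta\ge1/(2c^*)$ and $\bar\alpha\ge\bar\beta/\eta^*$ give $\mathcal O(1/t)$. The constants come partly from a compactness argument and are not explicit.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a one-state MDP with $\rho^*\le-31/64$ and a unique optimal action such that the following holds for every schedule (4) with $q>p$. Run test-after R-learning with $\epsilon$-greedy exploration from $Q_0=0$, $\rho_0=0$. With positive probability,*

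1. *$\rho_t\ge-1/8$ for all $t$, and*
2. *the upper limiting fraction of non-exploratory steps that select the optimal action is below $1/15$.*

*This probability tends to one as $t_0\to\infty$.*

**Theorem 3.** *For every $\epsilon\in(0,1]$ and every schedule (4) with $q\le p$, there is a communicating MDP with 55 states and two actions on which $\epsilon$-greedy R-learning converges with probability zero. This holds for either test and every initialization.*

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and a schedule (4). R-learning with $\epsilon$-greedy exploration converges almost surely, on every communicating MDP and from every initialization, if and only if it uses the test-before rule and $q>p$.*

Convergence is measured by the distance to $\mathcal Q^*$ because the table itself can drift along $\mathbf 1$. This drift also has a sharp threshold.

**Proposition 1.** *Let $p<q<1$. If $p>2/3$, then in the setting of Theorem 1, $Q_t$ converges almost surely to a point of $\mathcal Q^*$. If $p\le2/3$, there is a two-armed bandit on which test-before R-learning with uniform exploration has an unbounded table with positive probability.*

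**Remark 2.** Near a unique optimal policy, R-learning with a constant step-size ratio behaves like off-policy Differential TD learning. Antrobius and Zhang [2] showed that the latter can diverge under a common step-size sequence. Theorem 3 rests on the same kind of instability. Our proof realizes it under $\epsilon$-greedy control for each prescribed schedule, including those with $\eta_t\to\infty$. Theorem 2 has a different cause, namely a selection bias in the test.

### 4.3 Proof Sketch

We outline the proof of Theorem 1. Complete proofs are in Appendices B and C.

#### 4.3.1 Step 1: Contraction toward the Solution Set

**Lemma 1.** *Let $H:\mathbb R^n\to\mathbb R^n$ be nonexpansive in $\|\cdot\|$ and have a fixed point. If $D$ is regular, every solution of $\dot x_i=D_i(u)(H_i(x)-x_i)$ converges to a fixed point of $H$.*

This is a time-varying counterpart of results in [5, 19]. To obtain a uniform rate, we combine it with a global error bound.

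**Lemma 2.** *There is a constant $C$ such that $\mathrm{sp}(Q)\le C(1+\|F(Q,\rho^*)\|)$ and $d(Q)\le C\|F(Q,\rho^*)\|$ for all $Q$.*

In the next two lemmas, $x$ solves (5) with a regular $D$, and $e=\rho-\rho^*$. The constants depend only on the MDP and $\kappa$.

**Lemma 3.** *There is an integer $J\ge1$ such that $d(x(u))\le2^{1-u/J}d(x(0))+3J|e|$ for all $u\ge0$.*

#### 4.3.2 Step 2: Sign of the Bellman Residuals

Lemma 3 makes the residuals of order $|e|$. This is not enough, because the greedy test could select residuals of the wrong sign. The key lemma shows that, after a transient, there are none.

**Lemma 4.** *There are constants $0<c_1\le1\le C_1$ such that, for all $i$ and $u\ge0$,*
$$F_i(x(u),\rho)=-\theta_i(u)\,e+\xi_i(u),$$
*where $\theta_i(u)\in[c_1,C_1]$ and $|\xi_i(u)|\le C_12^{-u/J}\big(d(x(0))+|e|\big)$.*

#### 4.3.3 Step 3: Lyapunov Drift over Windows

Put $C_2=2JC_1$, and fix an integer $L\ge2J$ with
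$$c_1\kappa L/2\ge(2+12J)C_2. \tag{7}$$
Define windows by $n_0=0$ and $n_{k+1}=\min\{t:\tau_t\ge\tau_{n_k}+L\}$. Let $d_k=d(Q_{n_k})$, $y_k=|e_{n_k}|$ and $Z_k=d_k+y_k$.

**Lemma 5.** *Let $q\ge p$. There is a constant $C$, depending only on the MDP and $\epsilon_0$, such that the following holds for all large $k$ for which $\eta:=\eta_{n_k}\le1/(C_1(L+1))$. There is a random variable $E_k\ge0$ with*
$$d_{k+1}\le\tfrac12d_k+3Jy_k+C(\eta Z_k+E_k), \tag{8}$$
$$y_{k+1}\le(1-\tfrac12c_1\kappa L\eta)\,y_k+C_2\eta Z_k+C\eta(\eta Z_k+E_k), \tag{9}$$
$$\max_{n_k\le t\le n_{k+1}}z_t\le C(Z_k+E_k). \tag{10}$$
*Moreover, for every $m\ge2$ there is $C_m'$ such that $\|E_k\|_{L^m}\le C_m'\sqrt{\alpha_{n_k}}\,(1+\|Z_k\|_{L^m})$.*

Theorem 1 then follows from the drift of
$$M_k=\|y_k\|_{L^m}+4C_2\eta_{n_k}\|d_k\|_{L^m}. \tag{11}$$
Weighting the fast error by the step-size ratio, here and in Appendix E, is a technique from finite-time two-timescale analysis [9, 22].

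## 5 Counterexamples

**The instance for Theorem 2.** There is one state and there are $K=\lceil4096/(1-\epsilon)^3\rceil$ actions. Every action pays $0$ with probability $h=(1-\epsilon)^2/32$. Otherwise, action 1 pays $-1/2$ and every other action pays $-1$. Thus action 1 is optimal and $\rho^*=-(1-h)/2$.

While $\rho$ is too high, the action values descend together. A bad reward usually pushes the greedy action below a competitor, so the test discards that reward. A good reward keeps the action on top and is counted. Appendix D proves that this bias can persist forever.

**The instance for Theorem 3.** The states form a tree. State $0$ is the root, state $1$ is its child, state $2$ is the child of $1$, and 52 leaves are children of $2$. Let $\mathrm{par}(s)$ be the parent of $s$, with $\mathrm{par}(0)=0$. For a probability vector $\mu$, define the matrices $\Lambda$ and $\mathsf A$ by
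$$(\Lambda v)(s)=v(s)-v(\mathrm{par}(s)),\qquad \mathsf A=-(I-\mu\mathbf 1^\top)\Lambda .$$
Appendix E chooses a strictly positive $\mu$ for which $\mathsf A$ has an eigenvalue with positive real part. Put $\gamma=\epsilon/2$ and let $\chi>0$ be small.

- Action 0 moves from $s$ to $\mathrm{par}(s)$ with probability $\chi/\mu(s)$ and otherwise stays. Its reward is uniform on $[-1,1]$ and independent of the transition.
- Action 1 pays $-1$ and draws the next state from $\mu+\chi(1-\gamma)\gamma^{-1}\Lambda^\top\mathbf 1$.

Since $\Lambda\mathbf 1=0$, the last vector sums to one. It is strictly positive for small $\chi$, so the MDP is communicating.

## 6 Conclusion

Under $\epsilon$-greedy exploration and polynomial Robbins–Monro step sizes, R-learning converges on all communicating MDPs exactly when it tests greediness before updating the table and learns the gain on a slower timescale. In that case it also has a polynomial finite-time rate. Explicit constants, and variants with visit-count step sizes, are left for future work.

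## References

[1] J. Abounadi, D. Bertsekas, and V. S. Borkar. Learning algorithms for Markov decision processes with average cost. *SIAM J. Control Optim.*, 2001.

[2] D. Antrobius and S. Zhang. On the divergence of differential temporal difference learning without local clocks. Preprint, 2026.

[3] E. Blaser, J. Wang, and S. Zhang. Almost sure convergence of differential temporal difference learning for average reward Markov decision processes. Preprint, 2026.

[4] V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.

[5] V. S. Borkar and K. Soumyanath. An analog scheme for fixed point computation, Part I: Theory. *IEEE Trans. Circuits Syst. I*, 1997.

[6] M. Bravo and R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. *SIAM J. Control Optim.*, 2024.

[7] S. Chandak, S. U. Haque, and N. Bambos. Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise. Preprint, 2025.

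[8] Z. Chen. Non-asymptotic guarantees for average-reward Q-learning with adaptive stepsizes. Preprint, 2025.

[9] T. T. Doan. Nonlinear two-time-scale stochastic approximation: Convergence and finite-time performance. arXiv:2011.01868, 2020.

[10] P. W. Glynn and D. Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics & Probability Letters*, 2002.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

[12] L. P. Kaelbling, M. L. Littman, and A. W. Moore. Reinforcement learning: A survey. *JAIR*, 1996.

[13] S. Mahadevan. Average reward reinforcement learning: Foundations, algorithms, and empirical results. *Machine Learning*, 1996.

[14] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[15] A. Schwartz. A reinforcement learning method for maximizing undiscounted rewards. *ICML*, 1993.

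[16] P. J. Schweitzer and A. Federgruen. Geometric convergence of value-iteration in multichain Markov decision problems. *Adv. Appl. Probab.*, 1979.

[17] H. L. Smith. *Monotone Dynamical Systems*. AMS, 1995.

[18] R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*, first edition. MIT Press, 1998.

[19] P. Tseng, D. P. Bertsekas, and J. N. Tsitsiklis. Partially asynchronous, parallel algorithms for network flow and other problems. *SIAM J. Control Optim.*, 1990.

[20] Y. Wan, A. Naik, and R. S. Sutton. Learning and planning in average-reward Markov decision processes. *ICML*, 2021.

[21] Y. Wan, H. Yu, and R. S. Sutton. On convergence of average-reward Q-learning in weakly communicating Markov decision processes. arXiv:2408.16262, 2024.

[22] G. Xiong and J. Li. Finite-time analysis of Whittle index based Q-learning for restless multi-armed bandits with neural network function approximation. *NeurIPS*, 2023.

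[23] H. Yu, Y. Wan, and R. S. Sutton. Average-reward reinforcement learning in semi-Markov decision processes via relative value iteration. arXiv:2512.06218, 2025.

[24] S. Zhang, Z. Zhang, and S. T. Maguluri. Finite sample analysis of average-reward TD learning and Q-learning. *NeurIPS*, 2021.

## A Related Work

**Average-Reward Q-Learning.** The closest positive results are [1, 20, 21, 23]. They prove convergence of RVI-type algorithms, up to weakly communicating and semi-Markov models, by establishing bounded iterates and a limiting differential equation. Proposition 1 shows that boundedness can fail for R-learning even when it learns an optimal policy. Finite-time bounds for other average-reward algorithms are known under span contraction [8, 24], with a reference state [7], or with synchronous sampling [6]. Policy evaluation with a common step-size sequence is studied in [2, 3].

**Nonexpansive and Monotone Dynamics.** Convergence for maps that are nonexpansive in the maximum norm was proved for partially asynchronous iterations in [19] and for autonomous flows in [5]. Our proof of Lemma 1 uses their idea of following the extremal coordinates. Geometric convergence of synchronous undiscounted value iteration goes back to [16]. Invariance of subsolutions is classical for autonomous cooperative systems [17]. Lemma 4 shows that, at a wrong gain, all trajectories enter the set of strict subsolutions or strict supersolutions, uniformly over time-varying update rates.

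## B Proofs of Lemmas for Steps 1 and 2

Solutions of differential equations are absolutely continuous, and derivatives are taken almost everywhere. At almost every time, the derivative of a finite maximum of such functions equals the derivative of each function attaining the maximum. We use two further facts.

*Comparison.* Let $H$ be nonexpansive. Suppose $\dot x_i=D_i(H_i(x)-x_i)$ and $\dot y_i=D_i(H_i(y)-y_i-e)$. At a coordinate where $\pm(x_i-y_i)=\|x-y\|$, the derivative of $\pm(x_i-y_i)$ is at most $|e|$. Hence
$$\|x(u)-y(u)\|\le\|x(0)-y(0)\|+|e|u. \tag{12}$$

*Compactness.* Consider uniformly bounded solutions $x^k$ of the equation in Lemma 1, with regular $D^k$ and nonexpansive maps $H^k$ that share a fixed point. By the Arzelà–Ascoli theorem, along a subsequence both $H^k$ and $x^k$ converge locally uniformly. Along a further subsequence, $D^k$ converges weak-$*$ in $L^\infty$. The limit $D$ is regular, and the integral form of the equation passes to the limit.

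### B.1 Proof of Lemma 1

If a solution converges, its limit is a fixed point, because $\int_0^\infty D_i=\infty$ for every $i$. We prove convergence by induction on $n$. The case $n=0$ is trivial.

Let $z$ be a fixed point. By (12), $\|x(u)-z\|$ decreases to some $r\ge0$. By compactness, a sequence of shifts $x(j_k+\cdot)$, with integers $j_k\to\infty$, converges to a solution $y$ for some regular $\tilde D$. It satisfies $\|y(u)-z\|=r$ for all $u\ge0$.

Consider the $2n$ nonnegative functions $\varphi=r\mp(y_i-z_i)$. Since $|H_i(y)-z_i|\le r$, each satisfies $\dot\varphi\ge-\varphi$. Thus, once positive, it stays positive. At every time one of these functions vanishes, so one vanishes identically. Therefore some coordinate $y_i$ is constant.

Freeze that coordinate. The resulting map on the other $n-1$ coordinates is nonexpansive. It maps the cube of radius $r$ around the corresponding coordinates of $z$ into itself, so it has a fixed point by Brouwer's theorem. By induction $y$ converges, and its limit $y_\infty$ is a fixed point of $H$.

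Every $y(u)$ is an accumulation point of $x$, and hence so is $y_\infty$. Since $\|x(u)-y_\infty\|$ is nonincreasing, $x(u)\to y_\infty$. ∎

### B.2 Proof of Lemma 2

Let $V(s)=\max_aQ(s,a)$, $\underline V=\min_sV(s)$ and $B=2+\|F(Q,\rho^*)\|$. Then
$$\Big|Q(s,a)-\sum_{s'}P(s'|s,a)V(s')\Big|\le B .$$
Whenever $P(s'|s,a)>0$, this gives $V(s')-\underline V\le(V(s)-\underline V+B)/P_{\min}$. Following paths from a minimizer of $V$ yields $\mathrm{sp}(V)\le CB$. The display then gives $\mathrm{sp}(Q)\le(C+2)B$, which is the first claim. For any fixed $Q^*\in\mathcal Q^*$, it follows that
$$d(Q)\le\mathrm{sp}(Q)+\|Q^*\|\le C'(1+\|F(Q,\rho^*)\|). \tag{13}$$

For each deterministic policy, consider the polyhedron of tables for which that policy is greedy. On it, $F(\cdot,\rho^*)$ is affine.

Suppose the polyhedron contains a zero of this map. Hoffman's theorem [11] bounds the distance to the solution set of a consistent linear system by a constant times the largest constraint violation. It gives the second claim on this polyhedron.

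Otherwise, $\|F(\cdot,\rho^*)\|$ has a positive minimum on the polyhedron, since a linear program attains its finite infimum. Then (13) gives the claim. There are finitely many such polyhedra, and they cover all tables. ∎

### B.3 Proof of Lemma 3

First let $e=0$. By (12), $d(x(u))$ is nonincreasing. We claim that some integer $J$ satisfies $d(x(J))\le d(x(0))/2$ for all solutions and all regular $D$.

If not, then for each $k$ there is a solution $x^k$ with $r_k=d(x^k(0))>0$ and $d(x^k(u))>r_k/2$ on $[0,k]$. Let $z^k\in\mathcal Q^*$ be nearest to $x^k(0)$, and set
$$y^k=\frac{x^k-z^k}{r_k},\qquad H^k(y)=\frac{\mathcal T(z^k+r_ky)-\rho^*\mathbf 1-z^k}{r_k}.$$
Each $H^k$ is nonexpansive and fixes $0$. Each $y^k$ solves the corresponding equation of Lemma 1 and stays in the unit ball. By Lemma 2, $\|H^k(y^k)-y^k\|\ge1/(2C)$ on $[0,k]$. Compactness yields a solution whose residual stays at least $1/(2C)$ forever. This contradicts Lemma 1.

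For general $e$, the claim and (12) give
$$d(x((j+1)J))\le\tfrac12d(x(jJ))+J|e| .$$
They also give $d(x(u))\le d(x(jJ))+J|e|$ for $u\in[jJ,(j+1)J]$. Iterating proves the lemma. ∎

### B.4 Proof of Lemma 4

For $e=0$, take $\theta_i=1$ and apply (1) and Lemma 3. We now treat $e=-h<0$, using the closed set
$$\mathcal K=\{z:F(z,\rho)\ge0\}\supseteq\mathcal Q^* .$$
For $e>0$, the same proof applies to $\{z:F(z,\rho)\le0\}$, with signs reversed and minima replaced by maxima.

**(a) The set $\mathcal K$ is invariant.** Let $z$ solve (5), and put $\varphi=F(z,\rho)$. Differentiating the maxima in $\mathcal T$ gives
$$\dot\varphi=(\Pi(u)-I)\,\mathrm{diag}(D(u))\,\varphi .$$
Here $\Pi(u)$ is the stochastic matrix on state-action pairs induced by a greedy policy for $z(u)$, with a fixed tie-breaking rule. Thus $\exp(u)\varphi(u)$ solves a linear equation with matrix $\Pi\,\mathrm{diag}(D)+I-\mathrm{diag}(D)$, whose entries are nonnegative. If $z(0)\in\mathcal K$, it follows that
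$$\varphi(u')\ge\exp(u-u')\,\varphi(u)\ge0\qquad\text{for }u'\ge u\ge0. \tag{14}$$

**(b) Solutions in $\mathcal K$ move into its interior.** Define
$$B=6J+2,\qquad N=\Big\lceil\frac{2B+1}{1-\exp(-\kappa)}\Big\rceil,\qquad c_1=\frac{\exp(-N)}{4N}.$$
Suppose $z(0)\in\mathcal K$ and $d(z(0))\le Bh$. Let $Q^*\in\mathcal Q^*$ be nearest to $z(0)$, and put $w=z-Q^*$ and $\underline w=\min_iw_i$.

By (a), every coordinate of $w$ is nondecreasing. Monotonicity of $\mathcal T$ gives $F_i(z,\rho)\ge\underline w-w_i+h$. Hence $\dot w_i\ge D_i(\underline w(j)+h-w_i)$ on $[j,j+1]$, and regularity yields
$$\underline w(j+1)\ge\underline w(j)+(1-\exp(-\kappa))h .$$
Since $\|w(0)\|\le Bh$, every coordinate rises by at least $h$ on $[0,N]$. Each $\varphi_i$ is therefore at least $h/N$ somewhere on that interval. By (14),
$$F(z(N),\rho)\ge4c_1h\,\mathbf 1. \tag{15}$$
As $F(\cdot,\rho)$ is 2-Lipschitz, $\mathcal K$ contains the ball of radius $2c_1h$ around $z(N)$.

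**(c) Every solution enters $\mathcal K$.** Let $u_0\ge0$ be the first integer with $2^{1-u_0/J}d(x(0))\le h$. By Lemma 3, $d(x(u))\le Bh/2$ for $u\ge u_0$.

For an integer $j\ge u_0$, let $r_j$ be the distance from $x(j)$ to $\mathcal K$. Then $r_j\le Bh/2$. Start a solution $z$ at time $j$ from a nearest point of $\mathcal K$, using the same $D$. We have $d(z(j))\le Bh$, so (b) and (12) give
$$r_{j+N}\le(r_j-2c_1h)^+ .$$
Thus $x$ enters $\mathcal K$ within $\lceil B/(4c_1)\rceil$ such rounds, and by (a) it stays there.

Put $N'=N(\lceil B/(4c_1)\rceil+1)$. Apply (15) to $x$ itself from each integer time after entry, and apply (14) between integers. Together with (1), this gives
$$c_1h\le F_i(x(u),\rho)\le(B+1)h\qquad\text{for }u\ge u_0+N' .$$
For these $u$, take $\theta_i=F_i(x(u),\rho)/h$ and $\xi_i=0$.

For $u<u_0+N'$, take $\theta_i=1$ and $\xi_i=F_i(x(u),\rho^*)$. By (1) and Lemma 3,
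$$|\xi_i(u)|\le2^{2-u/J}d(x(0))+6Jh .$$
If $u_0=0$, then $h\le2^{(N'-u)/J}h$. If $u_0>0$, its minimality gives $h\le2^{1+(N'+1-u)/J}d(x(0))$. In both cases, the required bound on $\xi_i$ holds for a large enough $C_1$. ∎

## C Proofs of Lemma 5 and Theorem 1

### C.1 Proof of Lemma 5

Write $n=n_k$, $n'=n_{k+1}$, $Z=Z_k$ and $u_t=\tau_t-\tau_n$. For large $k$ we have $\alpha_n\le1/2$, and $\eta_t\in[\eta/2,\eta]$ throughout the window. Indeed, $\eta_t$ is constant if $q=p$, while $q>p$ forces $p<1$ and $n'/n\to1$. Note also that $\eta\le1$.

**Visits.** On $[u_t,u_{t+1})$, for $n\le t<n'$, set $D_i(u)=\mathbb 1\{i_t=i\}$ and $G(u)=g_t$. After $u_{n'}$, set $D_i=1$. Call the window *good* if $G$ and every $D_i$ have integral at least $\kappa$ over $[j,j+1]$ for each $0\le j<L$. On a good window, $D$ is regular.

Fix $i$ and $j$. Group the steps whose intervals lie inside $[j,j+1]$ into consecutive blocks of $|\mathcal S|$ steps, discarding an incomplete last block. Let $a_b$ be the last step size in block $b$. Since the step sizes decrease,
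$$|\mathcal S|\sum_ba_b\ge1-(|\mathcal S|+2)\alpha_n,\qquad \sum_ba_b^2\le\alpha_n .$$
Given the past, each block visits $i$ with probability at least $\pi_0$. A visit contributes at least $a_b$ to $\int_j^{j+1}D_i$. For large $k$ we have $\pi_0\sum_ba_b\ge3\kappa/2$. By Azuma's inequality, the integral is then below $\kappa$ with conditional probability at most $\exp(-\kappa^2/(8\alpha_n))$. The same argument applies to $G$. Therefore
$$\mathbb P(\text{bad}\mid\mathcal H_n)\le C\exp(-\kappa^2/(8\alpha_n)). \tag{16}$$

**Noise.** By (1) and Lemma 2, $|\delta_t|+|w_t|\le C(1+z_t)$. Hence $1+z_{t+1}\le(1+C\alpha_t)(1+z_t)$, and so $1+z_t\le C(1+Z)$ throughout the window. Define
$$E_k=(\alpha_n+\mathbb 1\{\text{bad}\})(1+Z)+\max_{n\le t\le n'}\Bigg(\Big\|\sum_{j=n}^{t-1}\alpha_jw_j\mathbf 1_{i_j}\Big\|+\frac1\eta\Big|\sum_{j=n}^{t-1}\beta_jg_jw_j\Big|\Bigg).$$
Both normalized sums are martingales with increments at most $C\alpha_j(1+Z)$. Also $\sum_{j=n}^{n'-1}\alpha_j^2\le(L+1)\alpha_n$. The maximal Azuma inequality and (16), applied conditionally on $\mathcal H_n$, give the stated $L^m$ bound on $E_k$.

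**Comparison with the flow.** Summing the updates and using (1) gives
$$z_t\le Z+E_k+4\sum_{j=n}^{t-1}\alpha_jz_j .$$
The discrete Gronwall inequality proves (10). The gain update then gives
$$|\rho_t-\rho_n|\le C\eta(Z+E_k). \tag{17}$$
On a bad window $E_k\ge Z$, so (10) and (17) imply (8) and (9) after enlarging $C$.

Now suppose the window is good. Let $x$ solve (5) with $x(0)=Q_n$ and $\rho=\rho_n$. By (1) and Lemma 3, its speed is at most $CZ$. Thus
$$\|Q_t-x(u_t)\|\le E_k+\sum_{j=n}^{t-1}\alpha_j\big(2\|Q_j-x(u_j)\|+|\rho_j-\rho_n|+C\alpha_nZ\big).$$
By (17) and Gronwall's inequality, $\|Q_t-x(u_t)\|\le C(\eta Z+E_k)$. Since $u_{n'}\ge2J$, Lemma 3 gives (8).

The same estimates give
$$e_{n'}-e_n=\sum_{t=n}^{n'-1}\eta_tg_t\int_{u_t}^{u_{t+1}}F_{i_t}(x(u),\rho_n)\,du+\Delta,\qquad|\Delta|\le C\eta(\eta Z+E_k).$$
By Lemma 4 and goodness, the sum equals $-\eta\Theta e_n+\eta\Xi$, where
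$$\tfrac12c_1\kappa L\le\Theta\le C_1(L+1),\qquad|\Xi|\le C_1Z\int_0^\infty2^{-u/J}du\le C_2Z .$$
Since $\eta\Theta\le1$, taking absolute values proves (9). ∎

### C.2 Proof of Theorem 1

Let $\bar d_k$ and $\bar y_k$ be the $L^m$ norms of $d_k$ and $y_k$. They are finite, because the iterates are bounded at each fixed time. Write $\eta=\eta_{n_k}$ and $\alpha=\alpha_{n_k}$. Below, $C$ depends only on the MDP and $\epsilon_0$, while $C_m$ may depend on all the data.

Take norms in (8) and (9), and substitute them into (11). Using (7) and the fact that $\eta_t$ is nonincreasing, we obtain
$$M_{k+1}\le M_k-\eta\big(C_2-C\eta-C_m\sqrt\alpha\big)(\bar d_k+\bar y_k)+C_m\eta\sqrt\alpha .$$
Recall that $C_2\ge2$. Choose $\eta^*$ small enough that Lemma 5 applies, $4C_2\eta^*\le1$, and $C\eta^*\le1/12$ for the constants here and in (8). Under either hypothesis of the theorem, $\eta\le\eta^*$ for large $k$. Then $M_k\le\bar d_k+\bar y_k$, so for large $k$,
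$$M_{k+1}\le(1-\eta)M_k+C_m\eta\sqrt\alpha,\qquad \bar d_{k+1}\le\tfrac23\bar d_k+C_m(M_k+\sqrt\alpha). \tag{18}$$

Put $s_k=n_k+t_0$ and $c^*=1/(2L+2)$. We have
$$\log\frac{s_{k+1}}{s_k}\le\sum_{t=n_k}^{n_{k+1}-1}\frac1{t+t_0}\le\frac{(L+1)\,\eta\,s_k^{q-1}}{\bar\beta}.$$
By the definition of $\nu$, it follows that $s_{k+1}^{-\nu}\ge(1-\eta/2)s_k^{-\nu}\ge\frac34s_k^{-\nu}$ for large $k$. Also $\sqrt\alpha=\mathcal O(s_k^{-\nu})$.

Induction in the first inequality of (18) now gives $M_k=\mathcal O(s_k^{-\nu})$. Induction in the second gives $\bar d_k=\mathcal O(s_k^{-\nu})$. Inequality (10) extends these bounds to all times within a window. Enlarging $C_m$ covers the finitely many initial steps, which proves (6).

For $m>1/\nu$, (6) gives $\sum_t\mathbb Ez_t^m<\infty$. Hence $z_t\to0$ almost surely. ∎

## D Proof of Theorem 2

Auxiliary notation is local to this appendix. Generate the run from independent coins $B_t\sim\mathrm{Bernoulli}(h)$ and $U_t\sim\mathrm{Bernoulli}(\epsilon)$. The reward is zero exactly when $B_t=1$, and the step is exploratory exactly when $U_t=1$. With one state, the updates are
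$$Q_{t+1}(A_t)=(1-\alpha_t)Q_t(A_t)+\alpha_t(V_t+R_t-\rho_t),\qquad\rho_{t+1}=\rho_t+\beta_tg_t(R_t-\rho_t). \tag{19}$$
In particular, $\rho_t\in[-1,0]$.

It suffices to show that the two conclusions hold with probability tending to one as $t_0\to\infty$. Indeed, with probability $h^n$ the first $n$ rewards are zero. The iterates then remain zero, and the run restarts with $t_0+n$ in place of $t_0$.

**A likely event.** Define a queue by $Z_0=0$ and
$$Z_{t+1}=\begin{cases}Z_t+1,&B_t=1,\\(Z_t-1)^+,&B_t=U_t=0,\\Z_t,&\text{otherwise.}\end{cases}$$
Put $h'=(1-h)(1-\epsilon)$ and $\omega=h/h'\le(1-\epsilon)/16$. A *busy period* starts at a time $s$ with $Z_s=0$ and $B_s=1$, and ends at the next zero of $Z$. Define
$$W_t=\tfrac1{16}B_t(1-U_t)-\tfrac12B_t\mathbb 1\{Z_t>0\}-\tfrac4K .$$
The conditional mean of $Z_{t+1}-Z_t$ is $h-h'\mathbb 1\{Z_t>0\}$. Therefore
$$W_t=\bar w+\tfrac\omega2(Z_{t+1}-Z_t)+\zeta_t,\qquad\bar w=\frac{h(1-\epsilon)}{16}-\frac{h\omega}2-\frac4K\ge0, \tag{20}$$
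where the $\zeta_t$ are bounded martingale differences.

Let $\mathcal E$ be the event that both of the following hold:

- for every $s$, a busy period starting at $s$ has length at most $(s+t_0)^{1/4}$;
- $\sup_t\big|\sum_{j<t}\beta_j\zeta_j\big|\le1/64$.

Since $h<h'$, busy periods have exponential tails. A union bound and Doob's inequality show that $\mathbb P(\mathcal E)\to1$ as $t_0\to\infty$.

We work on $\mathcal E$ with $t_0$ large. Since $q>p$, we may assume $\alpha_0\le1/3$ and $\beta_0+6\eta_0\le1/32$. We may also assume that, throughout any busy period starting at $s$,
$$\alpha_sZ_t\le\tfrac12,\qquad\alpha_t\ge\tfrac23\alpha_s. \tag{21}$$

Let $\sigma=\inf\{t:\rho_t<-1/8\}$ and $m_t=\min_{j\le t}V_j$. For $t<\sigma$,
$$R_t-\rho_t\in[0,\tfrac18]\ \text{ if }B_t=1,\qquad R_t-\rho_t\in[-1,-\tfrac38]\ \text{ if }B_t=0. \tag{22}$$

**(a) The running minimum falls slowly.** By (19) and induction, $Q_t(a)\ge m_t-1$ for every $a$. The average entry of the table decreases by at most $\alpha_t/K$ in a step, and $V_t$ is at least this average. Hence, for $s\le t$,
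$$m_s-m_t\le1+\frac1K\sum_{j=s}^{t-1}\alpha_j. \tag{23}$$

**(b) The maximum stays near the running minimum.** We claim that, for $t\le\sigma$,
$$V_t\le m_t+\tfrac18,\qquad\text{and}\qquad V_t=m_t\ \text{ whenever }Z_t=0. \tag{24}$$
A step with $B_t=0$ cannot raise $V$, so the claim persists outside busy periods. In a busy period starting at $s$, define
$$Y_t=\sum_a\big\lceil4(Q_t(a)-m_t)^+/\alpha_s\big\rceil .$$
We have $Y_s=0$, and we show by induction that $Y_t\le Z_t$. By (21), this implies (24).

If $m_{t+1}<m_t$, then $Y_{t+1}=0$. Otherwise only the term for $a=A_t$ changes, and the induction hypothesis gives
$$Q_{t+1}(a)-m_t\le(Q_t(a)-m_t)^++\alpha_t\big(\tfrac18+R_t-\rho_t\big).$$
By (22), $Y$ increases by at most one if $B_t=1$, and it does not increase if $B_t=0$.

If $B_t=U_t=0$ and $Y_t>0$, the chosen action has value $V_t>m_t$. This value falls by at least $3\alpha_t/8\ge\alpha_s/4$, so $Y$ falls by at least one. The induction is complete.

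**(c) Few bad rewards pass the test.** Let $I_t=g_t(1-B_t)$ and $\Psi_t=\max\{V_t-\alpha_t/8,\ m_t\}$. For $t<\sigma$, we claim that
$$\tfrac14\alpha_tI_t\le\Psi_t-\Psi_{t+1}+\tfrac18(\alpha_t-\alpha_{t+1})+\tfrac18\alpha_tB_t\mathbb 1\{Z_t>0\}. \tag{25}$$
There are three cases.

- If $I_t=1$, the updated action is a maximizer. Thus $\Psi_{t+1}\le V_{t+1}\le V_t-3\alpha_t/8\le\Psi_t-\alpha_t/4$.
- If $B_t=I_t=0$, then $V_{t+1}\le V_t$ and $m_{t+1}\le m_t$.
- If $B_t=1$, then $V_{t+1}\le V_t+\alpha_t/8$. If also $Z_t=0$, then (24) gives $V_{t+1}-\alpha_t/8\le m_t$.

Each case gives (25). Sum it and use (23) and (24). For $s\le t\le\sigma$, we obtain
$$\sum_{j=s}^{t-1}\alpha_j\Big(I_j-\tfrac12B_j\mathbb 1\{Z_j>0\}-\tfrac4K\Big)\le5 .$$
Since $\eta_j$ decreases, summation by parts gives
$$\sum_{j=s}^{t-1}\beta_j\Big(I_j-\tfrac12B_j\mathbb 1\{Z_j>0\}-\tfrac4K\Big)\le5\eta_s. \tag{26}$$

**(d) The gain estimate stays high.** Suppose $\sigma<\infty$. Let $s$ be the smallest index such that $\rho_j<-1/16$ for all $j\in[s,\sigma]$. Then $\rho_s\ge-1/16-\beta_0$, so
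$$\rho_\sigma-\rho_s<-\tfrac1{16}+\beta_0. \tag{27}$$
A zero reward never lowers $\rho$, and on a non-exploratory step it always passes the test. Thus, for $s\le j<\sigma$,
$$\rho_{j+1}-\rho_j\ge\beta_j\big(\tfrac1{16}B_j(1-U_j)-I_j\big).$$
Summation by parts and (21) give $\sum_{j=s}^{\sigma-1}\beta_j(Z_{j+1}-Z_j)\ge-\beta_sZ_s\ge-\eta_s/2$. Combining this with (20), (26) and the definition of $\mathcal E$ yields
$$\rho_\sigma-\rho_s\ge-5\eta_s+\sum_{j=s}^{\sigma-1}\beta_jW_j\ge-6\eta_0-\tfrac1{32}.$$
This contradicts (27). Hence $\sigma=\infty$, which is the first conclusion.

**(e) The optimal action is rarely selected.** Let $O_t=\mathbb 1\{U_t=0,A_t=1\}$ and $\Phi_t=\max\{Q_t(1),\ m_t-1/8\}$.

By (22) and (24), the target $V_t+R_t-\rho_t$ is at most $\Phi_t+3/8$ when $B_t=1$, and at most $\Phi_t$ when $B_t=0$. If $B_t=0$ and $O_t=1$, then $\Phi_t=V_t$ and $\Phi_{t+1}\le V_t-3\alpha_t/8$. In all cases,
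$$\Phi_{t+1}-\Phi_t\le\tfrac38\alpha_t(2B_t-O_t).$$
Since $|\Phi_t-m_t|\le1/8$, inequality (23) gives
$$\sum_{j=s}^{t-1}\alpha_j(O_j-2B_j-3/K)\le4\qquad\text{for all }s<t .$$
Summation by parts with the increasing weights $1/\alpha_j$ gives $\sum_{j<t}(O_j-2B_j-3/K)\le4/\alpha_t$. The right side is $o(t)$ because $p<1$. By the strong law of large numbers, almost surely on $\mathcal E$,
$$\limsup_{t\to\infty}\frac{\sum_{j<t}O_j}{\sum_{j<t}(1-U_j)}\le\frac{2h+3/K}{1-\epsilon}\le\frac1{16}+\frac3{4096}<\frac1{15}.\qquad∎$$

## E Proof of Theorem 3

In this appendix, $|\cdot|$ denotes the Euclidean norm.

**(a) An unstable matrix.** The number $z=(3+\mathrm i\sqrt{43})/2$ is a root of
$$z^3+z^2+z+52=(z+4)(z^2-3z+13).$$
Let $v(s)=z^{-\mathrm{depth}(s)}$, so that $\mathbf 1^\top v=0$. When $\mu=\mathbf 1_0$, we have $(\mathsf Av)(s)=(z-1)v(s)$ for $s\ne0$. Since $\mathbf 1^\top\mathsf A=0$, the same holds at the root. Thus $\mathsf A$ has an eigenvalue with real part $1/2$. By continuity, we may fix a strictly positive $\mu$ for which some eigenvalue $\lambda$ has $\mathrm{Re}\,\lambda>0$.

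Choose $\sigma\in(0,\mathrm{Re}\,\lambda)$ that is not the real part of an eigenvalue. Apply Lyapunov's theorem on the stable and unstable subspaces of $\mathsf A-\sigma I$. This gives a real symmetric matrix $H$, with at least one positive eigenvalue, such that $v^\top H(\mathsf A-\sigma I)v\ge|v|^2$ for all real $v$. In particular,
$$v^\top Hv>0\quad\Longrightarrow\quad v^\top H\mathsf Av\ge|v|^2 .$$

Put $\theta=(1+|H\mu|^2)/2$. For real $f$, we have $2|v^\top H\mu f|\le|v|^2+|H\mu|^2f^2$. Hence there is $r^*>0$ such that, for $0\le r\le r^*$ and $v^\top Hv>0$,
$$2v^\top H(\mathsf Av-\mu f)+2\theta f^2-2\theta rf\,\mathbf 1^\top\Lambda(\mathsf Av-\mu f)\ge\tfrac34(|v|^2+f^2). \tag{28}$$
None of these choices depends on $\chi$. Fix $\chi$ small enough that the MDP of Section 5 is well defined and $\chi\alpha_0/\beta_0\le r^*$. Since $q\le p$, the sequence $r_t=\chi\alpha_t/\beta_t$ is nonincreasing and at most $r^*$.

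**(b) Reduction to a linear recursion.** The optimal gain is zero. Let $Q\in\mathcal Q^*$ and $V(s)=\max_aQ(s,a)$. At a state maximizing $V$, action 1 has value at most $\max V-1$. Thus action 0 attains the maximum, and the parent also maximizes $V$. It follows that the root maximizes $V$.

On the other hand, $V(s)\ge Q(s,0)$ implies $V(s)\ge V(\mathrm{par}(s))$. So $V$ is constant, and $\mathcal Q^*$ consists of the tables $Q(\cdot,0)=c$, $Q(\cdot,1)=c-1$.

Suppose R-learning converges with positive probability. Then there is a deterministic $n\ge1$ such that, with positive probability, it converges and action 0 is uniquely greedy in every state at all times $t\ge n$.

Couple it to an auxiliary run that agrees with it until time $n$ and thereafter always treats action 0 as greedy. On the event just described, the two runs coincide. In the auxiliary run, $v_t=Q_t(\cdot,0)$ satisfies
$$(v_{t+1},\rho_{t+1})=(v_t,\rho_t)+b_t\big(R_t-\rho_t+v_t(S_{t+1})-v_t(S_t)\big), \tag{29}$$
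where $b_t=\mathbb 1\{A_t=0\}(\alpha_t\mathbf 1_{S_t},\tilde\beta_t)$. Under (2), $\tilde\beta_t=\beta_t$. Under (3), $\tilde\beta_t=\beta_t(1-\alpha_t\mathbb 1\{S_{t+1}\ne S_t\})$, which is positive for $t\ge1$.

The auxiliary run takes action 1 with probability $\gamma$ at each step. Its state-action path is therefore independent of the reward noise after time $n$. Its state chain has a strictly positive transition matrix. Action 0 has transition matrix $I-\chi\,\mathrm{diag}(\mu)^{-1}\Lambda$, and substitution shows that the stationary distribution is $\mu$.

Say that a solution *decays* if $\mathrm{sp}(v_t)+|\rho_t|\to0$. It suffices to show that the solution of (29) decays with probability zero.

**(c) The homogeneous recursion has a nondecaying solution.** Consider (29) with all $R_t=0$. Use the coordinates $y=(v,f)$, where $f=\rho/\chi+\mathbf 1^\top\Lambda v$. In stationarity, for fixed $(v,\rho)$,
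$$\mathbb E\big[\mathbb 1\{A=0\}\mathbf 1_S\,(v(S')-v(S)-\rho)\big]=(1-\gamma)\chi(\mathsf Av-\mu f).$$
The entries of this vector sum to $-(1-\gamma)\chi f$.

Consider a block from $t$ to $t'=t+\ell$, where $\ell=\lceil t^{1/4}\rceil$. For a finite ergodic chain, a fixed deviation of an empirical frequency over $\ell$ steps has probability exponentially small in $\ell$ [10]. By the Borel–Cantelli lemma, almost surely the frequencies of $(S_j,A_j,S_{j+1})$ on these blocks tend to their stationary values.

Also $\ell(\alpha_t+\beta_t)\to0$, and the step sizes vary by a factor $1+o(1)$ within a block. Thus $y$ changes by $o(|y|)$ within a block. Write $y=y_t$ and $a_t=\ell(1-\gamma)\chi\alpha_t$. Uniformly in $y$,
$$v_{t'}-v_t=a_t\big(\mathsf Av-\mu f+o(|y|)\big),$$
$$r_t(f_{t'}-f_t)=a_t\big(-f+r_t\mathbf 1^\top\Lambda(\mathsf Av-\mu f)+o(|y|)\big).$$

Let $\Phi_t=v_t^\top Hv_t-\theta r_tf_t^2$. The terms of $\Phi_{t'}-\Phi_t$ that are quadratic in the increments are $o(a_t|y|^2)$. The decrease of $r_t$ can only increase $\Phi$. So, by (28), for all large $t$,
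$$\Phi_t>0\quad\Longrightarrow\quad\Phi_{t'}\ge\Phi_t+\tfrac12a_t|y_t|^2\ge(1+ca_t)\Phi_t,$$
with a constant $c>0$.

Start at a sufficiently large time from $f=0$ and $v^\top Hv>0$. Along successive blocks, $\Phi_t$ grows exponentially in $\tau_t$, and hence so does $|v_t|$. A decaying solution has increments $v_{t+1}-v_t=o(\alpha_t)$, and so $|v_t|=o(\tau_t)$. Therefore this solution does not decay.

**(d) The reward noise excites such a solution.** Condition on the history up to time $n$ and on a state-action path for which (c) holds. Let $\mathcal W_t$ be the linear space of initial values at time $t$ whose homogeneous solutions decay.

Suppose $b_t\in\mathcal W_{t+1}$ for every $t\ge n$. A homogeneous step adds a multiple of $b_t$, so $\mathcal W_t=\mathcal W_{t+1}$ for every $t\ge n$. This common space contains $(\mathbf 1,0)$. Action 0 is taken in every state, so the space also contains a vector $(\mathbf 1_s,c_s)$ with $c_s>0$ for each $s$. These vectors span the whole space, which contradicts (c).

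Hence $b_t\notin\mathcal W_{t+1}$ for some $t\ge n$, and necessarily $A_t=0$. Condition also on all rewards other than $R_t$. Two different values of $R_t$ give solutions of (29) whose difference does not decay. So at most one value of $R_t$ gives a decaying solution. Since $R_t$ is uniform on $[-1,1]$, this has probability zero. ∎

## F Proof of Proposition 1

Let $p>2/3$. By (1), Lemma 2 and Theorem 1,
$$\sum_t\alpha_t\,\mathbb E\|F(Q_t,\rho_t)\|\le C\sum_t\alpha_t^{3/2}<\infty,\qquad\sum_t\alpha_t^2\,\mathbb Ew_t^2<\infty .$$
Both the drift and the martingale part of $Q_t$ therefore converge almost surely. The limit lies in $\mathcal Q^*$ because $d(Q_t)\to0$.

Now let $p\le2/3$. Take two arms with rewards uniform on $[-1,1]$, uniform exploration, $Q_0=(0,1)$ and $\rho_0=0$. Ties have probability zero, so the $g_t$ are independent fair coins. With $X_t=|Q_t(1)-Q_t(2)|=2d(Q_t)$, we have
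$$Q_t(1)+Q_t(2)=1+\sum_{j<t}\alpha_j(R_j-\rho_j)+\sum_{j<t}\alpha_j(1-g_j)X_j. \tag{30}$$

We first show that the first sum is bounded in $L^2$. The gain update is $\rho_{t+1}=\rho_t+\beta_tg_t(R_t-\rho_t)$. Thus $\mathbb E\rho_{t+1}^2\le(1-\beta_t/2)\mathbb E\rho_t^2+\beta_t^2/6$, which gives $\mathbb E\rho_t^2=\mathcal O(\beta_t)$ because $q<1$. For $t\ge s$,
$$\mathbb E[\rho_s\rho_t]=\mathbb E\rho_s^2\prod_{j=s}^{t-1}(1-\beta_j/2).$$
The sum of these products over $t\ge s$ is $\mathcal O(1/\beta_s)$. Hence $\mathbb E(\sum_{j<t}\alpha_j\rho_j)^2\le C\sum_j\alpha_j^2$. The same bound holds for $\sum_{j<t}\alpha_jR_j$.

For the second sum, $X_{t+1}$ equals either $|X_t+\alpha_t(R_t-\rho_t)|$ or $|(1-\alpha_t)X_t-\alpha_t(R_t-\rho_t)|$, with equal probability. Convexity of the square gives
$$\mathbb EX_{t+1}^2\ge(1-\alpha_t)\,\mathbb EX_t^2+\alpha_t^2/3 .$$
By induction, $\mathbb EX_t^2\ge\alpha_t/3$. Theorem 1 gives $\mathbb EX_t^4\le C\alpha_t^2$, so Hölder's inequality yields $\mathbb EX_t\ge c\sqrt{\alpha_t}$.

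Put $\Gamma_t=\sum_{j<t}\alpha_j^{3/2}$, which tends to infinity. The second sum in (30) is nonnegative, has mean at least $c\Gamma_t/2$, and has $L^2$ norm at most $C\Gamma_t$. By the Paley–Zygmund inequality, it exceeds $c\Gamma_t/4$ with probability bounded away from zero. The first sum is bounded in $L^2$, so for all large $t$ the left side of (30) exceeds $c\Gamma_t/8$ with probability bounded away from zero. With positive probability this happens infinitely often, and the table is then unbounded. ∎
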